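# How Much Does Goal Relabeling Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal relabeling tests a value function against many goals on the same data, and it can shrink the Bellman-Eluder dimension exponentially. Searching over goals also amplifies noise, and we determine what this search costs. Let $H$ be the horizon, $d$ the goal-conditioned Bellman-Eluder (GOAL-BE) dimension, and $L$ and $\Gamma$ the log-covering numbers of the hypothesis class and the goal space. Under realizability, `GOALIVE` (Zheng et al., 2024) finds an $\epsilon$-optimal policy in $\widetilde O(H^3d^2L^2\Gamma^2/\epsilon^2)$ episodes. We show that the minimax sample complexity is

$$\Theta\Big(\frac{H^2d}{\epsilon^2}\Big[L+\Gamma L\log\Big(1+\frac dL\Big)\Big]\Big)$$

up to universal constants, once $L$ and $\Gamma$ are at least logarithmic in the problem parameters. The rate is attained by an elimination algorithm with a random threshold, which also has $\sqrt K$ regret over $K$ episodes. In the upper bound, $\Gamma$ can be replaced by a *goal width*, which vanishes under deterministic dynamics. For finite Bellman-complete classes, we remove the dependence on the goal space altogether.

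## 1. Introduction

Hindsight experience replay (Andrychowicz et al., 2017) reuses a trajectory collected for one goal as evidence about other goals. Zheng et al. (2024) explained its benefit through hypothesis elimination: a wrong value function may satisfy the Bellman equation for the target goal and violate it for another. They introduced the GOAL-BE dimension $d$ and showed that it can be exponentially smaller than the Bellman-Eluder (BE) dimension. Their main theorem bounds the sample complexity of `GOALIVE` by $\widetilde O(H^3d^2L^2\Gamma^2/\epsilon^2)$.

That theorem has no matching lower bound and gives no regret guarantee. It is also vacuous for indicator rewards on an infinite goal space. This raises three questions. How many episodes does a problem of GOAL-BE dimension $d$ require? Can an algorithm attain this number with low regret? When can the dependence on the goal space be avoided? Our answers use the function

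$$\Psi(d,L,\Gamma)=L+\Gamma L\log(1+d/L).\tag{1}$$

- In §3 we prove that **every algorithm needs $\Omega(H^2d\Psi/\epsilon^2)$ episodes**. For $L\ge d$ this has order $H^2(dL+d^2\Gamma)/\epsilon^2$, so the goal term is necessarily quadratic in the dimension.
- In §4 and §5.2 we give an algorithm, `R-GOALIVE`, that **matches the lower bound up to a universal constant**, including the factor $\log(1+d/L)$. It needs only realizability, and its regret is $\widetilde O(H\sqrt{d\Psi K})$.
- In §5.1 we replace the covering number of the goal space by a quantity that involves only the noise of the true value function. In §5.3 we show that **under Bellman completeness the goal space has no statistical cost**.

| | Episodes | Regret |
|---|---|---|
| `GOALIVE` (Zheng et al., 2024, Theorem 5.9) | $H^3d^2L^2\Gamma^2/\epsilon^2$ | none given |
| `R-GOALIVE` (Theorem 5.3) | $H^2d\Psi/\epsilon^2$ | $H\sqrt{d\Psi K}$ |
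| Lower bound (Theorem 3.1) | $H^2d\Psi/\epsilon^2$ | $H\sqrt{d\Psi K}$ |
| With completeness (Theorem 5.6) | $H^2dL/\epsilon^2$ | $H\sqrt{dLK}$ |

*Table 1.* The upper bounds omit a term of order $\log(dH/(\epsilon\delta))$ added to $L$ and $\Gamma$, where $\delta$ is the failure probability.

### 1.1. Related Work

The closest work is Zheng et al. (2024), whose setting, dimension and relabeled test statistic we use. Their algorithm extends `OLIVE` (Jiang et al., 2017). For a single goal, Jin et al. (2021) bound the sample complexity of `OLIVE` by $\widetilde O(H^3d^2L/\epsilon^2)$, and that of `GOLF` by $\widetilde O(H^2dL/\epsilon^2)$ under completeness. Without completeness, Dong et al. (2020) obtain $\sqrt K$ regret for low Bellman rank and finitely many actions. Liu et al. (2025) obtain $K^{2/3}$ regret for on-policy bilinear classes. Their framework allows several Bellman tests at once, but its estimation error is linear in the number of tests.

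Learning with many rewards has been studied under completeness by Chen et al. (2022) and in tabular MDPs by Chen & Zhang (2026). These works seek a good policy for every reward. Here there is one target goal, and the other goals serve only as tests.

We borrow several ideas. Random precisions come from precision sampling (Andoni et al., 2011). Calibrating a threshold only to protect the truth, and removing alternatives by repetition, is the principle of sequential thresholding (Malloy & Nowak, 2014). Coarse-to-fine activation is due to Dong et al. (2020). The lower bound uses the second-moment method of signal detection (Ingster & Suslina, 2003). The test in §5.3 combines the confidence set of `GOLF` with pairwise witnesses in the style of Scheffé (Devroye & Lugosi, 2001).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The symbols $O,\Omega,\Theta$ hide only universal constants. The function $\Psi$ is nondecreasing in each argument, and

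$$\tfrac12\min\{d,L\}\le L\log(1+d/L)\le d.\tag{2}$$

## 2. Preliminary

An episodic goal-conditioned MDP has states $\mathcal S$, actions $\mathcal A$, goals $\mathcal G$, horizon $H$, unknown kernels $P_h$ and a fixed initial state $s_1$. The rewards $r_h(s,a,g)\in[0,1]$ are known. For each goal, the total reward of any feasible trajectory is at most one. We write $Q_h^*(s,a,g)$ and $V_h^*(s,g)$ for the optimal values. The *suboptimality* of a policy $\pi$ is $V_1^*(s_1,g^*)-V_1^\pi(s_1,g^*)$, where $g^*$ is the target goal. *Regret* is the sum of the suboptimalities of the executed policies.

Zheng et al. (2024) allow values up to $H$, but their Lemma D.1 bounds residuals by a constant. Their stated rate therefore corresponds to our normalization.

The learner receives a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions $f_h:\mathcal S\times\mathcal A\times\mathcal G\to[0,1]$, with $f_{H+1}=0$. The policy $\pi_f$ is greedy for $f(\cdot,\cdot,g^*)$. We assume throughout that suprema are measurable and that the maximizers used by the algorithms exist and are measurable.

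**Assumption 2.1** (Realizability). *The class $\mathcal F$ contains $Q^*$.*

For a transition $z=(s,a,s')$, define

$$\ell_h(f,g;z)=f_h(s,a,g)-r_h(s,a,g)-\max_{a'}f_{h+1}(s',a',g)\in[-2,1].$$

With $z_h$ the transition at step $h$, the average Bellman errors are

$$\mathcal E(f,\pi,h,g)=\mathbb E_\pi[\ell_h(f,g;z_h)],\qquad \mathcal E(f,\pi,h)=\sup_{g}|\mathcal E(f,\pi,h,g)|.$$

Let $v_f=\max_af_1(s_1,a,g^*)$. Telescoping gives the identity of Jiang et al. (2017),

$$v_f-V_1^{\pi_f}(s_1,g^*)=\sum_{h=1}^H\mathcal E(f,\pi_f,h,g^*).\tag{3}$$

**Definition 2.2** (GOAL-BE Dimension; Zheng et al., 2024). *Policies $\pi^1,\dots,\pi^n\in\{\pi_f:f\in\mathcal F\}$ are $\alpha$-independent at step $h$ if each $i\in[n]$ has a witness $f\in\mathcal F$ with*

$$\sum_{j<i}\mathcal E(f,\pi^j,h)^2\le\alpha^2\qquad\text{and}\qquad|\mathcal E(f,\pi^i,h,g^*)|>\alpha.$$

*We write $\dim(\mathcal F,\alpha_0)$ for the largest such $n$ over all $h$ and all $\alpha\ge\alpha_0$.*

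This is their $\dim_{\mathrm{GOAL-BE}}(\mathcal F,\mathcal D_{\mathcal F},\alpha_0)$. Let $\mathcal N(\mathcal F,\rho)$ be the largest sup-norm $\rho$-covering number of the classes $\mathcal F_h$. Let $\mathcal N(\mathcal G,\rho)$ be the least size of a set $\mathcal G_0\subseteq\mathcal G$ such that any goal can be replaced by one in $\mathcal G_0$ while changing every $r_h$ and every $f_h$ by at most $\rho$, uniformly in $(s,a)$.

## 3. The Cost of Searching over Goals

We construct problems in which a wrong hypothesis is exposed by an unknown goal and by an unknown margin. The example is described in §3.1 and the lower bound is stated in §3.2.

### 3.1. Example

An episode consists of $M=\lfloor H/3\rfloor$ blocks of three steps, followed by idle steps with no reward. Let $\kappa=2\epsilon/M$, and fix integers $B,G\ge1$. The actions are the *keys* in $\mathcal K=\{0,1\}^B$ and one further action, $\mathsf{skip}$. The goals are $g^*$ and the pairs $(m,u)\in[M]\times[G+B]$.

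Block $m$ has a secret key $\theta_m$. For each pair of keys $(a,\theta)$, it also has a hidden bias $\eta_m(a,\theta)\in[0,\kappa]$ and a hidden column $\gamma_m(a,\theta)\in[G]$. The block runs as follows, and all unlisted rewards are zero.

1. **Probe.** The state is $o$. The action $\mathsf{skip}$ pays $1$ for every goal $(m,u)$ and leads to a null state $\perp$. A key $a$ leads to the state $(b,Y)$, where $b=\mathbb 1\{a=\theta_m\}$ and $Y\in\{0,1\}^{\mathcal K\times[G]}$ has independent entries with
$$\mathbb E\,Y_{\theta,u}=\tfrac12+\eta_m(a,\theta)\,\mathbb 1\{u=\gamma_m(a,\theta),\ \theta\ne\theta_m\}.$$
2. **Unlock.** The state $(b,Y)$ pays $\kappa b$ for $g^*$. The action $\theta_m$ leads to the state $v(Y,\theta_m)$, where $v(Y,\theta)\in\{0,1\}^{G+B}$ is row $\theta$ of $Y$ followed by the bits of $\theta$. All other actions, and all actions at $\perp$, lead to $\perp$.
3. **Collect.** A state $v\in\{0,1\}^{G+B}$ pays $v_u$ for the goal $(m,u)$. Every state and action leads back to $o$.

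**Value Function Class.** Let $c_m=(M-m)\kappa$, and let $\bar v(\theta)$ consist of $G$ entries equal to $1/2$ followed by the bits of $\theta$. For a key $\theta$, define $q^\theta$ on block $m$ by the following table.

| Step | State, action | Goal $g^*$ | Goal $(m,u)$ |
|---|---|---|---|
| Probe | $o$, key $a$ | $c_m+\kappa\mathbb 1\{a=\theta\}$ | $\bar v(\theta)_u$ |
| Probe | $o$, $\mathsf{skip}$ | $c_m$ | $1$ |
| Unlock | $(b,Y)$, $a$ | $c_m+\kappa b$ | $\mathbb 1\{a=\theta\}\,v(Y,\theta)_u$ |
| Collect | $v$, any | $c_m$ | $v_u$ |
| Unlock, Collect | $\perp$, any | $c_m$ | $0$ |

For a goal $(m',u)$, set $q^\theta=1$ if $m'>m$ and $q^\theta=0$ if $m'<m$. At idle steps set $q^\theta=0$. States not listed for a step are unreachable there, and we send them to an absorbing state with zero reward and value.

Let $\mathcal F_h=\{q_h^\theta:\theta\in\mathcal K\}$. Row $\theta_m$ of $Y$ is unbiased, so backward induction gives $Q^*=q^{\theta_m}$ on block $m$. Hence Assumption 2.1 holds, and $V_1^*(s_1,g^*)=2\epsilon$.

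### 3.2. Sample Complexity of Arbitrary Algorithms

**Theorem 3.1** (Lower Bound). *There are universal constants $c,C>0$ with the following property. Let $H\ge3$ and $d\ge2$ be integers, let $\epsilon\in(0,1/8]$, and let $L,\Gamma\ge1$ satisfy*

$$\min\{L,\Gamma\}\ge C\log(dHL\Gamma/\epsilon).\tag{4}$$

*Then there is a family of realizable problems, differing only in their kernels, such that*

$$\max_h\log|\mathcal F_h|\le L,\qquad 2\log(2|\mathcal G|)\le\Gamma,\qquad \dim(\mathcal F,\alpha)\le d\ \text{ for all }\alpha>0,$$

*and the following holds for every algorithm that uses $1\le K\le cH^2d\,\Psi(d,L,\Gamma)/\epsilon^2$ episodes. On some member, its output has suboptimality above $\epsilon$ with probability at least $5/7$. On some member, its expected regret is at least $K\epsilon$.*

*Proof.* The proof is given in Appendix A. □

At the largest admissible $K$, the regret bound reads $\Omega(H\sqrt{d\Psi K})$. The theorem also covers model-based algorithms that know the family.

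**Interpretation.** There are too many keys to guess, so the learner must find the row of $Y$ that is never biased. Detecting a bias $\eta$ in an unknown column takes about $\Gamma/\eta^2$ probes with the same action. Evidence from different actions cannot be pooled, because the column changes with the action. We spread the biases over many scales so that no batch size is better than another. This produces the factor $\log(1+d/L)$.

## 4. Algorithm: Goal-conditioned Elimination with Random Thresholds

The example suggests that a learner should not commit to one batch size. `R-GOALIVE` draws its elimination threshold at random and collects only the data that this threshold requires.

The inputs are $\epsilon,\delta\in(0,1)$, an integer $d\ge1$, and $L,\Gamma\ge0$. Set

$$I=\lceil\log_2(1/\epsilon)\rceil,\qquad J=\lceil\log_8H\rceil,\qquad\iota=\log(100I^2dH^3/\delta),$$

$$\bar L=2L+\iota,\qquad\bar\Gamma=\Gamma+\iota,\qquad n_{\rm act}(x)=\lceil9\iota/x^2\rceil.$$

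For $0\le i<I$ and $0\le j\le J$, let $\Delta_i=2^i\epsilon$ and $\alpha_{ij}=4^j\Delta_i/H$. Note that $\epsilon/H\le\alpha_{ij}\le4\Delta_i<4$.

---

**Algorithm 1** `GOALIVE` with Random Thresholds (`R-GOALIVE`)

Start with $\mathcal B=\mathcal F$. For $t=1,2,\dots$, do the following, using fresh episodes for every batch.

1. **Optimistic planning.** Choose $f^t\in\arg\max_{f\in\mathcal B}v_f$ and set $\pi^t=\pi_{f^t}$.
2. **Measuring the gap.** For $i=I-1,\dots,0$, run $\pi^t$ for $n_{\rm act}(\Delta_i)$ episodes. Let $\widehat D$ be $v_{f^t}$ minus the average return for $g^*$. Stop at the first $i$ with $\widehat D>28\Delta_i$. If there is none, **output** $\pi^t$.
3. **Choosing the precision.** For $j=J,\dots,0$, run $\pi^t$ for $n_{\rm act}(\alpha_{ij})$ episodes. Let $S^t$ be the set of steps $h$ at which the average of $\ell_h(f^t,g^*;z_h)$ exceeds $2\alpha_{ij}$. Stop at the first $j$ with $|S^t|\ge H8^{-j}$. Call $(i,j)$ the *type* of the iteration and set $\alpha=\alpha_{ij}$.
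4. **Elimination.** Draw $X\sim\mathrm{Exp}(1)$ and set
$$\zeta=\frac\alpha{40}\sqrt{\frac1d+\frac X{\bar L}},\qquad n=\Big\lceil\frac{12\bar\Gamma}{\zeta^2}+\frac{288\bar L}{\alpha^2}\Big\rceil.$$
Run $\pi^t$ for $n$ episodes. Remove from $\mathcal B$ every $f$ such that, for some $h$,
$$\widehat{\mathcal E}(f,h):=\sup_g\Big|\frac1n\sum_{k=1}^n\ell_h(f,g;z_h^k)\Big|>\zeta.$$

The algorithm aborts if $\mathcal B$ is empty, if Step 3 finds no $j$, or if Step 3 selects a type $(i,j)$ that has already occurred $d8^j$ times.

---

**Connection with Existing Algorithms.** The statistic $\widehat{\mathcal E}$ is the relabeled Bellman error of `GOALIVE`. That algorithm makes every batch accurate to order $\epsilon/(H\sqrt d)$ for all hypotheses, and it counts progress at one step per iteration. Our Step 3 finds either many steps with small errors or few steps with large errors, which saves a factor of $H$. In Step 4, each test is reliable only for $Q^*$. A wrong hypothesis may pass, but the next lemma makes it unlikely to pass repeatedly.

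**Lemma 4.1** (Passing Probability). *Condition on the history before Step 4. Fix $f$ and $h$, and let $x=\mathcal E(f,\pi^t,h)$. If $x^2\ge\alpha^2/(8d)$, then*

$$\mathbb P\big(\widehat{\mathcal E}(f,h)\le2\zeta\big)\le\exp(-8\bar Lx^2/\alpha^2).$$

*Proof.* The proof is given in Appendix B.1. □

The bound has no prefactor. Multiplying it over iterations therefore controls the sum of squares in Definition 2.2, even when most batches are too small to detect the error $x$.

## 5. Analysis of R-GOALIVE

### 5.1. Complexity Measure: Goal Width

One goal suffices to refute a wrong hypothesis. Uniform convergence over goals is therefore needed only for $Q^*$.

**Definition 5.1** (Goal Width). *For $\rho\ge0$, let*

$$\mathrm{wid}(\rho)=\sup_{n\ge1,\ h\in[H],\ f\in\mathcal F}\ n\Big(\mathbb E\sup_g\Big|\frac1n\sum_{k=1}^n\ell_h(Q^*,g;z_h^k)\Big|-\rho\Big)_+^2,$$

*where the transitions come from $n$ independent episodes of $\pi_f$.*

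**Lemma 5.2** (Bounds on the Goal Width). *Under Assumption 2.1:*

*(a) $\mathrm{wid}(\rho)\le2\log(2\mathcal N(\mathcal G,\rho/2))$.*

*(b) If each class $\{V_h^*(\cdot,g):g\in\mathcal G\}$ has pseudo-dimension at most $p$, where $p\ge1$, then $\mathrm{wid}(0)=O(p)$.*

*(c) If the transitions are deterministic, then $\mathrm{wid}(0)=0$.*

*Proof.* The proof is given in Appendix B.2. □

For the reward $\mathbb 1\{s=g\}$ with infinitely many goals, $\mathcal N(\mathcal G,\rho)$ is infinite for every $\rho<1$. Parts (b) and (c) can still give a finite width.

### 5.2. Sample Complexity of R-GOALIVE

**Theorem 5.3** (Sample Complexity of `R-GOALIVE`). *Let Assumption 2.1 hold and put $\rho=\epsilon/(80H\sqrt d)$. Suppose that*

$$d\ge\dim(\mathcal F,\epsilon/H),\qquad L\ge\log\mathcal N(\mathcal F,\rho),\qquad\Gamma\ge\mathrm{wid}(\rho).$$

*Write $\bar\Psi=\Psi(d,\bar L,\bar\Gamma)$. With probability at least $1-\delta$, Algorithm 1 outputs a $29\epsilon$-optimal policy after*

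$$O\Big(\frac{H^2d\bar\Psi}{\epsilon^2}\Big)=O\Big(\frac{H^2d}{\epsilon^2}\Big[\bar L+\bar\Gamma\bar L\log\Big(1+\frac d{\bar L}\Big)\Big]\Big)$$

*episodes, and its regret up to that time is $O(H^2d\bar\Psi/\epsilon)$.*

**Corollary 5.4** (Regret). *Let $K\ge2$. Suppose that $d,L,\Gamma$ satisfy the conditions of Theorem 5.3 at accuracy $K^{-1/2}$, and evaluate $\bar\Psi$ at that accuracy. Then regret $O(H\sqrt{d\bar\Psi K})$ over $K$ episodes is attainable with probability at least $1-\delta$.*

**Corollary 5.5** (Minimax Rate). *Let the parameters be as in Theorem 3.1. Consider all realizable problems with $\max_h\log|\mathcal F_h|\le L$, $2\log(2|\mathcal G|)\le\Gamma$ and $\dim(\mathcal F,\epsilon/(29H))\le d$. The minimax number of episodes needed to find an $\epsilon$-optimal policy with probability $2/3$ is $\Theta(H^2d\,\Psi(d,L,\Gamma)/\epsilon^2)$.*

*Proof.* The theorem and both corollaries are proved in Appendix C. □

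**Comparison with Zheng et al. (2024).** When Algorithm 1 is run at accuracy $3\epsilon$, the dimension and covering numbers of their Theorem 5.9 give valid inputs. We therefore need no additional assumption. The squares on $L$ and $\Gamma$ in their bound come from a loose form of Hoeffding's inequality, and the usual form would give $\widetilde O(H^3d^2(L+\Gamma)/\epsilon^2)$. Since $\Psi\le L+d\Gamma$, Theorem 5.3 improves even this rate, by a factor of $Hd$ in the first term and at least $H$ in the second. For $L\ll d$, our whole bound is nearly linear in $d$.

**Comparison with single-goal RL.** When $\Gamma=O(1)$, we have $\Psi=\widetilde O(L)$. This covers a single goal, and also deterministic dynamics with any goal space. The quadratic dependence on $d$ in Theorem 3.1 is thus caused by searching over goals in the presence of noise.

**Limitations.** Like `GOALIVE`, our algorithm needs bounds on $d,L,\Gamma$ and is not computationally efficient. The lower bound requires (4) and uses $e^{\Theta(L)}$ actions, so better rates may hold for small action spaces.

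### 5.3. Relabeling under Bellman Completeness

Taking $\Gamma=e^{L/(2C)}$ with $L$ large in Theorem 3.1 shows that realizability alone admits no bound polynomial in $H,d,L,1/\epsilon$. Completeness does admit one, because the class then tells the learner which goal to test. Define

$$\mathcal T_hf_{h+1}(s,a,g)=r_h(s,a,g)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\max_{a'}f_{h+1}(s',a',g).$$

For $f_h,u\in\mathcal F_h$, relabel $(s,a)$ with a goal $g_{f_h,u}(s,a)$ that maximizes $|(f_h-u)(s,a,\cdot)|$. Let $w_{f_h,u}(s,a)$ be the value of $f_h-u$ at that goal.

Replace Step 4 by the following. Run $\pi^t$ for $\lceil13\bar L/\alpha^2\rceil$ episodes. Remove $f$ if, for some $h$ and some $u\in\mathcal F_h$,

$$\sum_{z=(s,a,s')}\Big[w_{f_h,u}(s,a)\,\ell_h\big(f,g_{f_h,u}(s,a);z\big)-\tfrac12w_{f_h,u}(s,a)^2\Big]>\bar L.\tag{5}$$

The sum runs over the step-$h$ transitions of all elimination batches so far.

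**Theorem 5.6** (No Dependence on the Goal Space). *Let Assumption 2.1 hold. Suppose that $d\ge\dim(\mathcal F,\epsilon/H)$, and that $\log|\mathcal F_h|\le L$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$. Then the modified algorithm satisfies the conclusions of Theorem 5.3 with $\bar L$ in place of $\bar\Psi$.*

*Proof.* The proof is given in Appendix E. □

## Structure of Appendix

Appendix A proves the lower bound, and Appendix B proves the lemmas of §4 and §5.1. Appendix C derives Theorem 5.3 from three auxiliary lemmas, which are proved in Appendix D. Appendix E treats completeness.

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

## A. Proof of Theorem 3.1

Take $B=\lfloor L/\log2\rfloor$, $N=2^B$, $k=\lfloor d/2\rfloor$ and $T=K+1$. Note that $\kappa\le1/4$. We draw all hidden parameters independently, with each $\theta_m$ and each $\gamma_m(a,\theta)$ uniform. The biases follow one of two priors, each with its own budget $T_0$.

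**Prior I.** Let $G=1$, $\eta_m\equiv\kappa/\sqrt k$ and $T_0=k\log N/(32\kappa^2)$.

**Prior II.** Let $G=\lfloor e^{\Gamma/4}\rfloor$ and $\eta_m(a,\theta)^2=\kappa^2\min\{1,y/X_m(a,\theta)\}$, where $X_m(a,\theta)\sim\mathrm{Exp}(1)$ and

$$y=\frac{16}{k\log(1+k/(3L))},\qquad T_0=\frac{\log N\log G}{32\kappa^2y}.$$

We use Prior I if the first term of (1) is the larger one, and Prior II otherwise.

For $C$ large we have $\log N\ge L/2$ and $\log\lfloor e^{\Gamma/4}\rfloor\ge\Gamma/8$. Also $1/\kappa\ge H/(10\epsilon)$ and $k\ge d/3$, and concavity gives $\log(1+k/(3L))\ge\frac19\log(1+d/L)$. Thus $T_0=\Omega(H^2d\Psi/\epsilon^2)$, and $T\le2K\le T_0$ for a small enough $c\le1$.

By (2), $T\le4(dHL\Gamma/\epsilon)^2$. Moreover, $|\mathcal G|\le3HLe^{\Gamma/4}$. For $C$ large, condition (4) therefore gives

$$\min\{N,\lfloor e^{\Gamma/4}\rfloor\}\ge2^{16}T^8,\qquad He^{-L}\le\tfrac18,\qquad2\log(2|\mathcal G|)\le\Gamma.\tag{6}$$

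Execute the output policy in one additional episode, so that there are $T$ episodes in all. We need two lemmas.

**Lemma A.1.** *With probability at least $7/8$ under the prior, $\dim(\mathcal F,\alpha)\le d$ for all $\alpha>0$.*

**Lemma A.2.** *For each $m$, the probability under the prior that $\theta_m$ is ever played at the probe or unlock step of block $m$ is at most $1/8$.*

By Lemma A.2, each episode has expected target reward at most $M\kappa/8=\epsilon/4$. Let the family consist of the draws that satisfy the conclusion of Lemma A.1. Conditioned on this family, the expected reward is at most $2\epsilon/7$, whereas the optimal value is $2\epsilon$.

The average regret is therefore at least $K\epsilon$. By Markov's inequality, the output has value at least $\epsilon$ with probability at most $2/7$. Each statement holds on average over the family, and hence for some member. □

### A.1. Proof of Lemma A.1

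**Reduction to light sequences.** The residuals for $g^*$ vanish at all steps other than probes, so only probes contribute to the dimension. At the probe of block $m$, a greedy policy plays a single key $a$. Consider a hypothesis with $(f_h,f_{h+1})=(q_h^\theta,q_{h+1}^{\theta'})$. Its average Bellman errors at $a$ are:

- $\kappa(\mathbb 1\{a=\theta\}-\mathbb 1\{a=\theta_m\})$ for the goal $g^*$;
- $\theta_l-\theta'_l$, the difference of the $l$-th bits, for the goal $(m,G+l)$;
- $-\eta_m(a,\theta')\mathbb 1\{\theta'\ne\theta_m\}$ for the goal $(m,\gamma_m(a,\theta'))$.

Call a sequence of distinct keys *light* if $\sum_{j<i}\eta_m(a_j,a_i)^2<\kappa^2$ for all $i$.

Let $a_1,\dots,a_n$ be the keys played by an $\alpha$-independent sequence. Definition 2.2 forces them to be distinct and forces $\alpha<\kappa$. Take $i\ge2$ with $a_i\ne\theta_m$. Its witness has a nonzero target error at $a_i$, so $\theta=a_i$. Its errors at $a_1$ are below $1$ in absolute value, so $\theta'=\theta$. Hence $\sum_{j<i}\eta_m(a_j,a_i)^2\le\alpha^2<\kappa^2$.

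Deleting $\theta_m$, if present, thus leaves a light sequence. Prefixes of light sequences are light. If no light sequence has length $2k$, it follows that $n\le2k\le d$.

Under Prior I, light sequences have length at most $k$, which finishes that case.

**A lower tail bound.** For independent $X_1,\dots,X_k\sim\mathrm{Exp}(1)$ and $\lambda\ge1$, we claim that

$$\mathbb P\Big(\sum_{j=1}^k\frac1{X_j}<\frac k{16}\log\Big(1+\frac k\lambda\Big)\Big)\le e^{-\lambda}.\tag{7}$$

The order statistics can be represented as $X_{(i)}=\sum_{l\le i}E_l/(k-l+1)$ with independent $E_l\sim\mathrm{Exp}(1)$ (Rényi, 1953). The process $2^{-i}\exp(\frac12\sum_{l\le i}E_l)$ is a martingale. With probability at least $1-e^{-\lambda}$, we therefore have $\sum_{l\le i}E_l\le2(\lambda+i)$ for all $i$. In that case $X_{(i)}\le4(\lambda+i)/k$ for $i\le\lceil k/2\rceil$, and

$$\sum_j\frac1{X_j}\ge\frac k4\sum_{i\le\lceil k/2\rceil}\frac1{\lambda+i}\ge\frac k8\sum_{i\le k}\frac1{\lambda+i}\ge\frac k8\log\Big(1+\frac k{\lambda+1}\Big)\ge\frac k{16}\log\Big(1+\frac k\lambda\Big).$$

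**Prior II.** Fix $2k$ distinct keys. If they form a light sequence, then $\sum_{j\le k}1/X_m(a_j,a_i)<1/y$ for every $i>k$. These $k$ events are independent, and each has probability at most $e^{-3L}$ by (7). A union bound over sequences and blocks gives failure probability at most $MN^{2k}e^{-3Lk}\le He^{-L}\le1/8$. □

### A.2. Proof of Lemma A.2

**Change of measure.** Fix $m$. The other blocks are independent of block $m$, so we treat them as internal randomness of the learner. Let $A$ be the set of keys played at the first two steps of the block. Then $|A|\le2T$.

Consider three laws of the interaction, each averaged over $\eta_m$ and $\gamma_m$:

- $\mathbb P_\theta$ is the true law given $\theta_m=\theta$.
- $\mathbb P'_\theta$ is the same, except that $b$ is always $0$ and unlocking always leads to $\perp$.
- $\mathbb Q$ is the same as $\mathbb P'_\theta$, except that row $\theta$ is biased like every other row. It does not depend on $\theta$.

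The first two laws agree until $\theta$ is played, so $\mathbb P_\theta(\theta\in A)=\mathbb P'_\theta(\theta\in A)$. Let $\Lambda_\theta=d\mathbb P'_\theta/d\mathbb Q$. Then

$$\mathbb P'_\theta(\theta\in A)\le\sqrt N\,\mathbb Q(\theta\in A)+\mathbb P'_\theta(\Lambda_\theta>\sqrt N).$$

The first term averages over $\theta$ to at most $2T/\sqrt N\le1/16$. It remains to bound the second term by $1/16$.

**The likelihood ratio.** Let $n_a$ be the number of probes with key $a$. Let $\sigma_{a,i,u}=2Y_{\theta,u}-1$ on the $i$-th such probe. The factors due to the learner and to the other rows cancel. The hidden parameters are independent across $a$, so

$$\Lambda_\theta^{-1}=\prod_a\mathbb E_\eta[Z_a(n_a,\eta)],\qquad Z_a(n,\eta)=\frac1G\sum_{u=1}^G\prod_{i=1}^n(1+2\eta\sigma_{a,i,u}).$$

Here $\mathbb E_\eta$ integrates one bias over its prior. Under $\mathbb P'_\theta$, each new vector of signs is uniform and independent of the past.

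**Prior I.** Each probe multiplies the conditional mean of $\Lambda_\theta$ by $(1-4\eta^2)^{-1}\le e^{8\eta^2}$. The mean of $\Lambda_\theta$ is thus at most $e^{8T\kappa^2/k}\le N^{1/4}$. Markov's inequality and (6) give $\mathbb P'_\theta(\Lambda_\theta>\sqrt N)\le N^{-1/4}\le1/16$.

**Prior II.** Generate in advance $T$ tapes, each holding $T$ uniform sign vectors. Let the $j$-th distinct key probed read the $j$-th tape. Fix a tape and a length $n\in[T]$, and put

$$x_n=\frac{\log G}{8n},\qquad\bar Z(n)=\mathbb E_\eta[Z(n,\eta)\mid\eta^2\le x_n].$$

Since $\mathbb P(\eta^2\le x)\ge e^{-\kappa^2y/x}$ for all $x>0$, we have

$$\mathbb E_\eta[Z(n,\eta)]\ge\exp(-8n\kappa^2y/\log G)\,\bar Z(n).\tag{8}$$

For fixed $\eta$ with $\eta^2\le x_n$, the variable $Z(n,\eta)$ has mean $1$ and variance at most $(1+4\eta^2)^n/G\le G^{-1/2}$. By Jensen's inequality, the same holds for $\bar Z(n)$.

Apply Chebyshev's inequality to all $T^2$ pairs of a tape and a length. Except with probability $4T^4G^{-1/2}\le1/16$, every $\bar Z(n)$ is at least $1-1/(2T)$. Since $\sum_an_a\le T\le T_0$, inequality (8) then gives

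$$\Lambda_\theta\le\Big(1-\frac1{2T}\Big)^{-T}\exp\Big(\frac{8T\kappa^2y}{\log G}\Big)\le2N^{1/4}\le\sqrt N.\qquad\square$$

## B. Proof of Lemmas in §4 and §5.1

### B.1. Proof of Lemma 4.1

Let $p=\exp(-16\bar Lx^2/\alpha^2)$. Since $1/d\le8x^2/\alpha^2$,

$$p':=\mathbb P(\zeta>x/8)=\mathbb P\big(X>\bar L(25x^2/\alpha^2-1/d)\big)\le p.$$

Fix a goal $g$ with $|\mathcal E(f,\pi^t,h,g)|\ge3x/4$, and condition on a value $\zeta\le x/8$. The event $\widehat{\mathcal E}(f,h)\le2\zeta$ requires the empirical mean for $g$ to deviate by at least $x/2$ in a fixed direction. By Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac{nx^2}{18}\Big)\le\exp\Big(-\frac{12\cdot64}{18}\Big)\,p\le\frac p2.$$

The total probability is thus at most $p'+(1-p')p/2\le p(3-p)/2\le\sqrt p$. The last step is the inequality $s(3-s^2)\le2$ for $s=\sqrt p\in[0,1]$. □

### B.2. Proof of Lemma 5.2

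The Bellman equation gives

$$\ell_h(Q^*,g;z)=\mathbb E[V_{h+1}^*(s',g)\mid s,a]-V_{h+1}^*(s',g)\in[-1,1].\tag{9}$$

This proves (c).

For (a), moving to a $\rho/2$-cover changes (9) by at most $\rho$. Each empirical mean is centered and sub-Gaussian with variance proxy $1/n$. The expected maximum absolute value over the cover is thus at most $\sqrt{2\log(2\mathcal N(\mathcal G,\rho/2))/n}$.

For (b), condition on the state-action pairs and symmetrize. The expected supremum is at most $2\mathbb E\sup_g|n^{-1}\sum_k\sigma_kV_{h+1}^*(s'_k,g)|$, where the $\sigma_k$ are independent uniform signs. For a $[0,1]$-valued class of pseudo-dimension at most $p$, this average is $O(\sqrt{p/n})$ on every sample (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7). □

## C. Proof of Theorem 5.3

Write $D^t=v_{f^t}-V_1^{\pi^t}(s_1,g^*)$. Each of the following lemmas holds with probability at least $1-\delta/3$.

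**Lemma C.1.** *Every estimate in Step 2 is within $\Delta_i$ of $D^t$. Every estimate in Step 3 is within $\alpha_{ij}$ of $\mathcal E(f^t,\pi^t,h,g^*)$. The hypothesis $Q^*$ is never removed.*

**Lemma C.2.** *Whenever $f\in\mathcal B$ at the start of an iteration and $\mathcal I$ is a set of at most $d$ earlier iterations of one type $(i,j)$, we have $\sum_{t\in\mathcal I}\mathcal E(f,\pi^t,h)^2\le\alpha_{ij}^2$ for all $h$.*

**Lemma C.3.** *For every type $(i,j)$, the elimination batches of that type contain $O(d8^j\bar\Psi/\alpha_{ij}^2)$ episodes in total.*

We work on the intersection of the three events.

**Suboptimality.** Since $Q^*\in\mathcal B$, the set $\mathcal B$ is nonempty and the suboptimality of $\pi^t$ is at most $D^t$. If Step 2 outputs $\pi^t$, then $D^t\le29\epsilon$. If it stops at $i$, then

$$27\Delta_i<D^t\le58\Delta_i.\tag{10}$$

The upper bound follows from the preceding test, or from $D^t\le1\le2\Delta_i$ when $i=I-1$.

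**Step 3 finds a precision.** Suppose it does not. Then, for each $j$, fewer than $H8^{-j}$ steps have $\mathcal E(f^t,\pi^t,h,g^*)>3\alpha_{ij}$. For $j=J$ there are none, because $H8^{-J}\le1$. Grouping the terms of (3) by size gives

$$D^t\le3H\alpha_{i0}+\sum_{j<J}H8^{-j}\cdot3\alpha_{i,j+1}=3\Delta_i+12\Delta_i\sum_{j<J}2^{-j}\le27\Delta_i.$$

This contradicts (10).

**No type occurs too often.** Suppose type $(i,j)$ is selected $d8^j+1$ times. The corresponding sets $S^t$ have total size above $dH$. Some step $h$ therefore lies in $d+1$ of them, at iterations $t_1<\dots<t_{d+1}$. For each $l\le d+1$, Lemmas C.1 and C.2 give

$$\mathcal E(f^{t_l},\pi^{t_l},h,g^*)>\alpha_{ij},\qquad\sum_{l'<l}\mathcal E(f^{t_l},\pi^{t_{l'}},h)^2\le\alpha_{ij}^2.$$

These $d+1$ policies are $\alpha_{ij}$-independent, and $\alpha_{ij}\ge\epsilon/H$. This contradicts the choice of $d$. Hence the algorithm never aborts, and it outputs a $29\epsilon$-optimal policy.

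**Counting episodes.** The batch sizes within Steps 2 and 3 grow geometrically, and $\alpha_{ij}\le4\Delta_i$. These steps therefore use $O(\iota/\alpha_{ij}^2)$ episodes in an iteration of type $(i,j)$. By Lemma C.3 and $\iota\le\bar\Psi$, the iterations with first index $i$ use in total

$$O\Big(\sum_j\frac{d8^j\bar\Psi}{\alpha_{ij}^2}\Big)=O\Big(\frac{H^2d\bar\Psi}{\Delta_i^2}\sum_j2^{-j}\Big)=O\Big(\frac{H^2d\bar\Psi}{\Delta_i^2}\Big)$$

episodes. By (10), their regret is $O(H^2d\bar\Psi/\Delta_i)$. The final iteration uses $O(\iota/\epsilon^2)$ episodes and has regret $O(\iota/\epsilon)$. Summing over $\Delta_i=2^i\epsilon$ proves the theorem. □

*Proof of Corollary 5.4.* Put $\epsilon=H\sqrt{d\bar\Psi/K}\ge K^{-1/2}$. If $\epsilon\ge1$, the claim is trivial. Otherwise, the inputs $d,L,\Gamma$ remain valid at accuracy $\epsilon$, and $\iota$ does not increase. Run Algorithm 1 and then repeat its output policy. The regret of the first $K$ episodes is $O(H^2d\bar\Psi/\epsilon+K\epsilon)$, as claimed. □

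*Proof of Corollary 5.5.* The lower bound is Theorem 3.1. For the upper bound, apply Lemma 5.2(a) and Theorem 5.3 with accuracy $\epsilon/29$ and $\delta=1/3$. Condition (4) gives $\bar L=O(L)$ and $\bar\Gamma=O(\Gamma)$, so $\bar\Psi=O(\Psi(d,L,\Gamma))$. □

## D. Proof of Lemmas in Appendix C

The abort rule limits every run to $1+Id\sum_{j\le J}8^j\le11IdH$ iterations. There are $I(J+1)\le IH$ types. Every threshold satisfies $\zeta\ge2\rho$.

### D.1. Proof of Lemma C.1

Condition on the history before a batch. By Hoeffding's inequality, an average over $n_{\rm act}(x)$ episodes errs by more than $x$ with probability at most $2e^{-2\iota}\le e^{-\iota}$.

In Step 4, condition also on $X$. By (9), changing one episode changes $\widehat{\mathcal E}(Q^*,h)$ by at most $2/n$. Definition 5.1 and McDiarmid's inequality give, with probability at least $1-e^{-\iota}$,

$$\widehat{\mathcal E}(Q^*,h)\le\rho+\sqrt{\Gamma/n}+\sqrt{2\iota/n}\le\rho+\sqrt{3\bar\Gamma/n}\le\zeta.$$

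An iteration involves at most $I+(J+2)H\le3IH^2$ of these events. The total failure probability is at most $33I^2dH^3e^{-\iota}\le\delta/3$. □

### D.2. Proof of Lemma C.2

Fix a $\rho$-cover of size at most $e^L$ in each $\mathcal F_h$. Fix a type with precision $\alpha$, a step $h$, and a pair $\bar f=(\bar f_h,\bar f_{h+1})$ of cover elements. For an iteration $t$ of this type, let $x_t=\mathcal E(\bar f,\pi^t,h)$. Say that $\bar f$ *passes* at $t$ if $\widehat{\mathcal E}(\bar f,h)\le2\zeta$ in that iteration.

By Lemma 4.1, the running product of the factors

$$\mathbb 1\{\bar f\text{ passes at }t\}\exp\Big(\frac{8\bar L}{\alpha^2}\,x_t^2\,\mathbb 1\Big\{x_t^2\ge\frac{\alpha^2}{8d}\Big\}\Big)$$

is a nonnegative supermartingale. Apply Ville's inequality and a union bound over types, steps and pairs. All these products stay at most $e^{\bar L}$, except with probability $IH^2e^{2L-\bar L}\le\delta/3$.

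Now let $f\in\mathcal B$, and let $\bar f$ approximate $(f_h,f_{h+1})$. Their residuals differ by at most $2\rho\le\zeta$, so $\bar f$ has passed every earlier test. The terms with $x_t^2\ge\alpha^2/(8d)$ therefore sum to at most $\alpha^2/8$. The other terms in $\mathcal I$ also sum to at most $\alpha^2/8$, since $|\mathcal I|\le d$. By the triangle inequality,

$$\Big(\sum_{t\in\mathcal I}\mathcal E(f,\pi^t,h)^2\Big)^{1/2}\le\frac\alpha2+2\rho\sqrt d\le\alpha.\qquad\square$$

### D.3. Proof of Lemma C.3

An elimination batch has size $O((\bar L+\bar\Gamma U)/\alpha^2)$, where $U=(1/d+X/\bar L)^{-1}\in[0,d]$. Since $X\ge1-e^{-X}$ and the latter is uniform on $[0,1]$,

$$\mathbb EU\le\int_0^1\frac{ds}{1/d+s/\bar L}=\bar L\log(1+d/\bar L)=:\phi.$$

Type $(i,j)$ uses at most $R=d8^j$ independent copies of $U$, which we may draw in advance. Convexity gives $\mathbb Ee^{U/d}\le1+2\phi/d\le e^{2\phi/d}$. With probability at least $1-e^{-\iota}$, the $R$ copies thus sum to at most $2R\phi+d\iota\le2R\phi+R\bar L$.

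They also sum to at most $Rd$. By (2), their sum is therefore at most $2R\phi+R\min\{d,\bar L\}\le4R\phi$. Since $\bar\Psi=\bar L+\bar\Gamma\phi$, a union bound over the types finishes the proof. □

## E. Proof of Theorem 5.6

Fix $h$, $f$ and $u\in\mathcal F_h$. Abbreviate $w=w_{f_h,u}(s,a)$ and $g=g_{f_h,u}(s,a)$, and write

$$\ell_h(f,g;z)=(f_h-\mathcal T_hf_{h+1})(s,a,g)+\xi.$$

The goal $g$ does not depend on $s'$. Given the past and $(s,a)$, the noise $\xi$ is therefore centered and lies in an interval of length one. Hoeffding's lemma and Ville's inequality show that, for either fixed sign,

$$\pm\sum w\xi\le\tfrac18\sum w^2+\bar L\tag{11}$$

holds at all times with probability at least $1-e^{-\bar L}$.

For $f=Q^*$, apply (11) with the plus sign to every $h$ and $u$. The left side of (5) is then at most $\bar L$, so $Q^*$ is never removed.

For a general $f$, take $u=\mathcal T_hf_{h+1}\in\mathcal F_h$ and the minus sign. The left side of (5) equals $\sum(w^2/2+w\xi)$, which is at least $\frac38\sum w^2-\bar L$. Every surviving $f$ thus has $\sum w^2\le16\bar L/3$.

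Since $w^2\in[0,1]$, we have $\mathbb E_{\pi^t}e^{-w^2}\le\exp(-\frac12\mathbb E_{\pi^t}w^2)$. Let $n_t$ be the size of the elimination batch in iteration $t$. Another application of Ville's inequality gives, for surviving $f$,

$$\sum_tn_t\,\mathbb E_{\pi^t}w^2\le2\sum w^2+2\bar L\le13\bar L.$$

Here $|w|=\max_g|(f_h-\mathcal T_hf_{h+1})(s,a,g)|$, so $\mathbb E_{\pi^t}w^2\ge\mathcal E(f,\pi^t,h)^2$. Iterations of type $(i,j)$ have $n_t\ge13\bar L/\alpha_{ij}^2$, and the conclusion of Lemma C.2 follows.

All these events hold together except with probability $3He^{2L-\bar L}\le\delta/3$. The estimates in Steps 2 and 3 are handled as in Appendix D.1. Lemma C.3 holds deterministically with $\bar L$ in place of $\bar\Psi$. The argument of Appendix C now applies with this substitution. □
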